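# Adversarial Examples and Independent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Döttling, Grosse, Backes and Molloy built a task on which every small classifier is fooled in a weighted Hamming metric chosen after training. Their adversary finds this metric by black-box queries, and its analysis depends on each feature being a special kind of ciphertext. We ask whether, on other tasks, a small model can benefit from making its weakness hard to find. We show that it essentially cannot if the features are independent given the class. From polynomially many queries to any classifier we obtain a metric and an efficient attack. Whatever accuracy survives this one attack can be guaranteed against unbounded white-box adversaries, in every metric under consideration, by adding polynomially many bits to the model. For the Hamming metric, resisting our attack with $k$ corruptions yields provable robustness against $k-O(\sqrt{k\log(1/\epsilon)})$ corruptions, at a cost of $\epsilon$ in accuracy. It follows that on these tasks detectors of adversarial examples can be turned efficiently into robust classifiers, and that $O(n)$ trained models suffice for all weighted Hamming metrics on $n$ features if the metric is revealed at test time. We use no computational assumptions.

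## 1 Introduction

An evasion attack changes a test sample slightly so that a classifier assigns it to the wrong class. A defense can come with two kinds of evidence. It can be *certified*, meaning that most samples have no harmful perturbation at all. Or it can merely withstand efficient attacks, which leaves open that harmful perturbations exist but are hard to find. We study how these two notions relate when the model has bounded size and the adversary picks the metric.

**Choosing the Metric after Training.** Döttling, Grosse, Backes and Molloy [1] consider *weighted Hamming metrics*. Changing feature $i$ costs $w_i$, and the total cost must stay below 1. Their class consists of the metrics $\Delta_T$, which give weight 1 to a set $T$ of $t$ protected features and weight $1/n$ to the others. In their task each of the $n$ features encrypts the class under its own $\ell$-bit key. One key is a robust model if $T$ is known in advance. If $T$ is chosen afterwards, models with fewer than about $n\ell/2$ bits are fooled.

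Their adversary never looks inside the model. It alters one feature at a time, observes the answers, and so learns which keys the model holds. This works because the encryption scheme allows only two possibilities for each feature: the model holds the whole key, or it learns nothing.

**Robustness from Computational Hardness.** In general, a lower bound on model size does not come with an efficient attack. Garg et al. [2, 3] use signatures to construct tasks on which a tiny model resists all polynomial-time adversaries, while only large models resist unbounded ones. These constructions tie the features of a sample to each other. In the task of [1], by contrast, the features are independent given the class.

**Attacks on Product Distributions.** Efficient attacks on independent features are known from concentration of measure [4, 5]. They amplify a noticeable error by changing about $\sqrt n$ features. They do not cover much smaller budgets, or classifiers without error such as those in [1], and they provide no matching defense. This leads to our question:

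> *If the features are independent, can a model gain anything by making its bad metric, or its adversarial examples, hard to find?*

### 1.1 Our Contributions

We show that it cannot, up to a loss in the budget that we quantify. The features may be long strings with arbitrary, different and unknown distributions. Let $\omega$ denote the largest weight below 1 in a metric.

**Theorem 1 (Informal).** *Consider a binary task with $n$ features that are independent given the class. Let $C$ be any classifier and let $\epsilon>0$.*

1. *Let $\mathcal M$ be any class of weighted Hamming metrics. From $\mathrm{poly}(n/\epsilon)$ samples and queries to $C$ one obtains a metric in $\mathcal M$, an efficient adversary for that metric, and a string of polynomial length. Suppose $C$ has accuracy $\alpha$ against this adversary. Then for every $\Delta\in\mathcal M$, the string and $C$ give an efficient classifier with accuracy $\alpha-\epsilon$ against all adversaries with budget $1-O(\sqrt{\omega\log(1/\epsilon)})$ in $\Delta$.*
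2. *In the Hamming metric, accuracy $\alpha$ against our attack with $k$ corruptions becomes accuracy $\alpha-\epsilon$ against all attacks with $k-O(\sqrt{k\log(1/\epsilon)})$ corruptions. For constant $k$ there is no loss in the budget.*
3. *A detector that withstands our attack can be converted in polynomial time into a classifier that is robust at almost half the budget, if $\omega$ is small.*
4. *If each metric in $\mathcal M$ has a robust model of $\ell$ bits, then one model of $O(n/\epsilon^2)\cdot\ell+\mathrm{poly}$ bits serves all of them efficiently, with losses as in item 1. The factor $n$ is necessary.*

In items 1 and 4 the new classifier is told the metric at test time. Item 2 covers the class of [1] without this help, because an adversary who picks $T$ anew for each sample is exactly a Hamming adversary with $k=n-t$.

The conversion in item 1 takes polynomial time apart from selecting the metric, which is an explicit optimization problem and needs no queries. Selection is efficient if $\mathcal M$ is given as a list, and we give an efficient approximation for the class of [1]. For that class with $t>n/2$, the smaller budget in item 1 permits exactly the same perturbations once $n$ is large. Our results cover both the strong and the weak robustness of [1].

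**Perspective.** For independent features, a lower bound on model size against unbounded adversaries implies a black-box attack with polynomially many queries. The attack in [1] is thus an instance of a general fact that does not depend on encryption. We do not claim that $C$ itself is certifiably robust, as it might contain an undetectable backdoor [18]. The robust classifier is a new one that uses $C$ as a subroutine.

## 2 Technical Outline

We describe the ideas here. Formal statements and full proofs are in the Appendix.

**Probes.** A general classifier may understand a feature only in part, and may consult it only when the other features look a certain way. We record what it knows about feature $i$ in a *probe* $\sigma_i$. The probe inserts a value $x_i$ into some stored inputs, queries $C$, and uses the answers to assign $x_i$ to one of polynomially many *cells*. The distribution of the cell under each class can be estimated. We thus obtain two explicit product distributions over a small alphabet.

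**Solving the Explicit Problem.** For a single feature, Huber [8] showed how to make two distributions as hard to distinguish as possible by moving a given amount of mass. One moves mass between the cells with extreme likelihood ratios, which clips the log-likelihood ratio to an interval. We clip feature $i$ to an interval of length $\eta w_i$, and choose $\eta$ so that the expected cost of the moves is just below the budget. Let $S$ be the sum of the clipped ratios.

A perturbation of cost $X$ changes $S$ by *at most* $\eta X$. Huber's moves change it by *exactly* $\eta X$, in the harmful direction. Their cost is concentrated, so no adversary with a slightly smaller budget does more harm to the test $S>0$. Moreover, this test is the optimal classifier against Huber's moves. The attack and the test therefore form an approximate saddle point.

**From Cells to Instances.** To move a feature into another cell, the adversary replaces it by a fresh value from that cell. Suppose $C$ does better against this attack than the saddle point allows. Then it uses information that the cells do not record. A hybrid argument locates this information in a single feature and yields a better probe for it.

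The new probe changes the attack, and the new attack may expose further knowledge of $C$. However, every update increases a bounded potential. After polynomially many rounds the attack works, and the test $S>0$ is a certified classifier that does as well as $C$.

**One Model for All Metrics.** Probes obtained from different models can be merged. We add a model only if it increases the information that the cells carry about the class, summed over all features, by about $\epsilon^2$. This sum is at most $n$ bits, so we stop after $O(n/\epsilon^2)$ models. The probes of every remaining model can then be simulated feature by feature, and such a simulation preserves robustness.

## 3 Related Work

Mahloujifar and Mahmoody [4] asked whether robust learning can use computational hardness, and gave the first efficient attacks on general product distributions. Etesami et al. [5] obtained optimal concentration bounds, and Beigi et al. [6] developed efficient transport maps from product distributions. These attacks exploit the errors that a classifier already makes. Our attack is instead matched by a defense, for each task and each budget. The separations of Garg et al. [2, 3] show that hardness does help when features are dependent. Randomized ablation [19] also builds a certified classifier from a black box, but needs it to be accurate when most features are erased. Tramèr [7] showed that detection at some radius implies classification at half that radius, by a reduction that is inefficient.

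Clipped likelihood ratios and their least favorable pairs are due to Huber [8]. Vallinayagam et al. [9] show that, for identically distributed samples, such tests tolerate adaptive contamination after a constant rescaling of its level. Blanc and Valiant [10] relate adaptive and oblivious adversaries for identically distributed samples by subsampling. Delgosha et al. [11] find asymptotically optimal classifiers against sparse attacks on Gaussian mixtures with diagonal covariance. Bhagoji et al. [12] bound the robust error by optimal transport and solve the Gaussian case. Our saddle point holds for arbitrary finite product distributions and arbitrary small weights.

The construction of probes follows the boosting arguments behind regularity and multicalibration [13, 14], with cells split and merged as in [15, 16]. Marcussen et al. [17] use multicalibration to describe the computational distinguishability of product distributions when there is no attack. In our setting the tests that must be fooled come from an attack that itself depends on the cells. Item 4 is similar in spirit to omniprediction [16], with metrics in place of loss functions.

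## 4 Conclusion

On tasks with independent features, robustness against one efficient black-box attack can be upgraded to certified robustness at an additive cost in model size. Our polynomials are large, and we treat only stateless classifiers and two classes. For metrics that mix tiny weights with weights comparable to the budget, we retain only an $\Omega(1/\log(1/\epsilon))$ fraction of the budget. We do not know whether a $1-\epsilon$ fraction can be retained there.

## A Overview

The Appendix has four further parts.

**B – Definitions.** We measure strong and weak robustness by a single quantity.

**C – Probing a Classifier.** We find cells that capture everything a given attack can expose about $C$.

**D – A Saddle Point for Explicit Distributions.** We construct the attack and the test on cells.

**E – Attack or Certify.** We combine these tools to prove the four items of Theorem 1.

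Throughout, $\delta\in(0,1/2)$ is an accuracy parameter and $\lambda$ is a confidence parameter. Theorem 1 follows by taking $\delta$ to be a small constant times $\epsilon$. Features lie in $\Sigma=\{0,1\}^d$, and weights are positive rationals of $O(\lambda+\log n)$ bits. We write $\mathrm{poly}$ for a polynomial in $n,d,\lambda,1/\delta$, and count drawing a sample or calling an oracle as one step. Total variation distance is denoted $\mathrm{TV}$, information is measured in nats, and $z_+=\max(z,0)$.

## B Definitions

**Definition 1 (Independent Features).** A task is a pair of distributions $\chi_0,\chi_1$ on $\Sigma^n$. It has *independent features* if $\chi_b=\prod_i\chi_{i,b}$ for both $b\in\{0,1\}$.

If a task has a secret state, as in [1], we fix that state. All tasks below have independent features. A classifier is a stateless, possibly randomized map to $\{0,1\}$.

A metric always has the form $\Delta(x,z)=\sum_i w_i\,1[x_i\ne z_i]$. Feature $i$ is *protected* if $w_i\ge1$ and *light* otherwise. Let $\omega$ be the largest light weight, or 0 if there is none, and put
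$$\beta=\beta(\Delta)=\sqrt{2\omega\ln(1/\delta)},\qquad B_a(x)=\{x\}\cup\{z:\Delta(x,z)<a\}.$$

A *budget* is a pair $r=(r_0,r_1)$ of the form $(a,a)$, $(a,0)$ or $(0,a)$ with $0\le a\le1$. We write $r-z$ for $((r_0-z)_+,(r_1-z)_+)$. An adversary $\mathcal A$ has budget $r$ if $\mathcal A(x,b)\in B_{r_b}(x)$ always holds. It may draw labeled samples and query the classifier.

**Definition 2 (Gap).** With $x^b\sim\chi_b$, define
$$\mathsf{Gap}(C,\mathcal A)=\Pr[C(\mathcal A(x^1,1))=1]-\Pr[C(\mathcal A(x^0,0))=1].$$
The *certified gap* is
$$\mathsf{Gap}^*_{\Delta,r}(C)=\Pr[C\equiv1\text{ on }B_{r_1}(x^1)]+\Pr[C\equiv0\text{ on }B_{r_0}(x^0)]-1,$$
where the coins of $C$ are drawn once and used on the whole ball.

The certified gap is a lower bound on the gap against every adversary with budget $r$, even an unbounded one that sees the model and its coins. For $r=(1,1)$, the accuracy under attack is $(1+\mathsf{Gap})/2$, which is the strong robustness of [1]. For $r=(1,0)$ and $r=(0,1)$, the quantity $|\mathsf{Gap}|$ is the one used there to define weak robustness. We use these definitions over other alphabets as well.

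## C Probing a Classifier

Set $\gamma=\delta/(4n)$, $m=\lceil4/\gamma\rceil$ and $N=\lceil2m/\gamma\rceil$.

**Definition 3 (Profile).** A *probe* is a randomized map $\sigma_i:\Sigma\to[m]$, whose values we call *cells*. A *profile* $(\sigma,p)$ consists of $n$ probes with independent coins, and strictly positive distributions $p_{i,b}$ on $[m]$. It is *accurate* if each $p_{i,b}$ is within total variation $\delta/n$ of the law of $\sigma_i(x_i)$ for $x_i\sim\chi_{i,b}$.

Write $\sigma(x)=(\sigma_i(x_i))_i$ and $P_b=\prod_i p_{i,b}$. For an accurate profile, the law of $\sigma(x^b)$ is $\delta$-close to $P_b$.

A *random table* $Y$ has independent entries $Y_{i,j}$ for $i\in[n]$ and $j\in[m]$. To generate $Y_{i,j}$, draw $N$ values from $(\chi_{i,0}+\chi_{i,1})/2$ and run $\sigma_i$ on each. Take the first value that lands in cell $j$, or $0^d$ if none does. For $s\in[m]^n$ let $Y[s]=(Y_{i,s_i})_i$. We compare two experiments.

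- $\mathsf{Ideal}_b$: Draw $x\sim\chi_b$, compute $s=\sigma(x)$, draw an independent random table $Y$, and output $(s,Y)$.
- $\mathsf{Real}_b$: Do the same, but overwrite $Y_{i,s_i}$ by $x_i$ for every $i$.

A *test* is a randomized algorithm that maps $(s,Y)$ to a bit. It may query $C$, but it does not draw samples or run the probes. A *rule* is a possibly randomized procedure that maps $p$ to two tests $G_0,G_1$.

**Lemma 1.** *For every rule there is an algorithm that outputs a profile $(\sigma,p)$, together with tests $G_0,G_1$ returned by the rule on $p$, such that the following holds except with probability $2^{-\lambda}$. The profile is accurate, and for both $b$,*
$$\big|\Pr[G_b(\mathsf{Real}_b)=1]-\Pr[G_b(\mathsf{Ideal}_b)=1]\big|\le\delta.\tag{1}$$
*The algorithm uses $\mathrm{poly}(n,\lambda,1/\delta)$ samples and calls to the rule and its tests, and $\mathrm{poly}$ further time. Each probe runs $O(n^3/\delta^2)$ tests, and is described by these tests and $\mathrm{poly}$ further bits.*

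**Proof.** We first fix notation. Let $\mathcal H_i^b$ be the hybrid experiment for class $b$ that overwrites entries only for features $1,\dots,i$. Thus $\mathcal H_0^b=\mathsf{Ideal}_b$ and $\mathcal H_n^b=\mathsf{Real}_b$. A *context* $z$ for $(i,b)$ is an output of $\mathcal H_{i-1}^b$ with $s_i$ removed. Let $g_z(y,j)$ be the output of $G_b$ on this context after setting $s_i=j$ and $Y_{i,j}=y$.

For fixed $z$, consider the random variables
$$c\text{ uniform in }\{0,1\},\qquad y\sim\chi_{i,c},\qquad j=\sigma_i(y),\qquad g=g_z(y,j).$$
For a random variable $U$, write $\pi(U)=\Pr[c=1\mid U]$ and $\Phi(U)=\mathbb E[\pi(U)^2]\in[0,1]$. The *potential* of $\sigma_i$ is $\Phi(j)$. If $V$ is a function of $U$, then
$$\Phi(U)-\Phi(V)=\mathbb E\big[(\pi(U)-\pi(V))^2\big].\tag{2}$$
Moreover, $\Phi(U)$ is 1-Lipschitz in the law of $(c,U)$ with respect to the $\ell_1$ norm. This holds because it is a sum of terms $a^2/(a+a')$, whose partial derivatives lie in $[-1,1]$.

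*The algorithm.* Start with constant probes and repeat the following round, where $\xi=\gamma^2/32$.

1. Compute accurate estimates $p$ from samples, mixing in a little uniform mass to make them positive. Obtain $G_0,G_1$ from the rule.
2. For each $(i,b)$, draw $\lceil\lambda'/\gamma\rceil$ contexts, where $\lambda'=\lambda+O(\log(n/\delta))$.
3. For each context, estimate the law of $(c,j,g)$ within $\xi$ in $\ell_1$. Let $\hat\pi(j,g)$ be the estimated posterior. Divide $[0,1]$ into $m$ equal intervals. The *candidate* probe computes $j$ and $g$, and outputs the index $j'$ of the interval containing $\hat\pi(j,g)$.
4. If the estimate of $\Phi(j')-\Phi(j)$ is at least $\gamma^2/2$ for some candidate, replace $\sigma_i$ by one such candidate. Otherwise stop.

All estimated laws have at most $4m$ atoms. Polynomially many samples therefore make all estimates correct except with probability $2^{-\lambda-1}$, and we assume that they are. Estimated gains are then within $2\xi$ of the true gains, so each replacement raises a potential by at least $\gamma^2/4$. There are at most $4n/\gamma^2$ replacements, and we abort if this number is exceeded. A candidate runs the old probe once and one test once. This gives the stated complexity.

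*A violation of (1) yields useful contexts.* For a context $z$ define
$$D(z)=\sum_{c,j,g}\big|\Pr[c,j,g]-\Pr[c,j]\Pr[g\mid j]\big|=2\,\mathbb E\,|\pi(j,g)-\pi(j)|.$$
The equality uses $\Pr[c,j]\Pr[g\mid j]=\Pr[j,g]\Pr[c\mid j]$. By (2) and Cauchy–Schwarz,
$$D(z)^2/4\le\Phi(j,g)-\Phi(j)\le\mathrm{Var}(c)=1/4.\tag{3}$$

Since the features are independent, the context is independent of $(x_i,s_i)$. In $\mathcal H_i^b$ the test outputs $g_z(x_i,s_i)$. In $\mathcal H_{i-1}^b$ its output is distributed as $g_z(y',s_i)$, where $y'$ is a fresh copy of the table entry $(i,s_i)$.

If the generation of $y'$ succeeds, then $y'$ has the law of $y$ given $j=s_i$. The generation fails with probability at most $\sum_j2\Pr[j](1-\Pr[j])^N\le2m/N\le\gamma$. Hence the acceptance probabilities in the two hybrids differ by at most
$$\gamma+\mathbb E_z\sum_j\Pr[j\mid c=b]\cdot\big|\mathbb E[g\mid j,c=b]-\mathbb E[g\mid j]\big|\le\gamma+\mathbb E_zD(z).$$
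If (1) fails, this difference exceeds $4\gamma$ for some $(i,b)$, so $\mathbb E_zD(z)>3\gamma$. As $D\le1$ by (3), a random context satisfies $D(z)\ge2\gamma$ with probability at least $\gamma$. The round draws such a context except with probability $e^{-\lambda'}$.

*A useful context prevents stopping.* If $D(z)\ge2\gamma$, then $\Phi(j,g)-\Phi(j)\ge\gamma^2$ by (3). It remains to bound the loss from rounding. For each value $u$ of $(j,g)$,
$$\Pr[u]\,|\pi(u)-\hat\pi(u)|\le\big|\Pr[c=1,u]-\widehat{\Pr}[c=1,u]\big|+\big|\Pr[u]-\widehat{\Pr}[u]\big|.$$
Thus $\mathbb E|\pi(j,g)-\hat\pi(j,g)|\le2\xi$. Among all functions of $j'$, the posterior $\pi(j')$ is closest to $\pi(j,g)$ in mean square. Comparing it with the midpoint of interval $j'$ gives
$$\Phi(j,g)-\Phi(j')\le2\cdot2\xi+2\cdot(2m)^{-2}\le\gamma^2/4.$$
The candidate gains at least $3\gamma^2/4$, so the algorithm does not stop in this round. A union bound over the rounds shows that (1) holds when it stops. ∎

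## D A Saddle Point for Explicit Distributions

We now work on $[m]^n$ with known distributions. The construction for a single feature is Huber's [8].

**Lemma 2.** *Given positive distributions $p_{i,b}$ on $[m]$, a metric $\Delta$ and a budget $r$, one can efficiently compute positive product distributions $Q_b=\prod_iq_{i,b}$ and a number $\eta\ge0$ with the following properties. Put*
$$S(s)=\ln\frac{Q_1(s)}{Q_0(s)},\qquad v=v(p,\Delta,r)=\mathrm{TV}(Q_0,Q_1),\qquad\rho=r-2\beta.$$

1. *There is an efficient adversary $\mathcal B$ with budget $r$ whose output on $(s,b)$, for $s\sim P_b$, is $\delta$-close to $Q_b$.*
2. *If $\Delta(s,s')<1$, then $|S(s)-S(s')|\le\eta\,\Delta(s,s')$.*
3. *$P_1[S>\eta\rho_1]+P_0[S\le-\eta\rho_0]-1\ge v-2\delta$.*

*In particular, the classifier $1[S>0]$ has certified gap at least $v-2\delta$ at budget $\rho$.*

**Proof.** Let $(\theta_0,\theta_1)$ be $(\frac12,\frac12)$, $(1,0)$ or $(0,1)$, according to whether $r$ is $(a,a)$, $(a,0)$ or $(0,a)$. Put $W=(r_0-\beta)_++(r_1-\beta)_+$, so that $\theta_bW=(r_b-\beta)_+$.

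*One feature.* We omit the index $i$. Let $\mu=\theta_1p_0+\theta_0p_1$ and $f=(p_1-p_0)/\mu$. Then
$$p_0=\mu(1-\theta_0f),\qquad p_1=\mu(1+\theta_1f),\qquad\mathbb E_\mu f=0.$$
Let $\tau^{\max}=\mathrm{TV}(p_0,p_1)=\mathbb E_\mu f_+$. For $\tau\in[0,\tau^{\max}]$ there are unique $a^-\in[\min f,0]$ and $a^+\in[0,\max f]$ with
$$\mathbb E_\mu(f-a^+)_+=\mathbb E_\mu(a^--f)_+=\tau.$$
Call a cell *high* if $f>a^+$ and *low* if $f<a^-$. Let $\bar f$ be $f$ clipped to $[a^-,a^+]$, and set
$$q_0=\mu(1-\theta_0\bar f),\qquad q_1=\mu(1+\theta_1\bar f).$$
These are positive distributions, since $\mathbb E_\mu\bar f=0$ and $\bar f$ lies between 0 and $f$.

We have $q_0-p_0=\theta_0\mu(f-\bar f)$. Thus $q_0$ arises from $p_0$ by moving mass $\theta_0\tau$ from low to high cells. Likewise, $q_1$ arises from $p_1$ by moving mass $\theta_1\tau$ from high to low cells. Explicitly, under class $b$ we leave cell $j$ with probability $(1-q_b(j)/p_b(j))_+$, and choose the new cell with probability proportional to $(q_b-p_b)_+$.

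The function $\phi=\ln(q_1/q_0)$ is strictly increasing in $\bar f$. It therefore equals its maximum on every high cell and its minimum on every low cell. Its range $R(\tau)=\max\phi-\min\phi$ is continuous and strictly decreasing in $\tau$, and $R(\tau^{\max})=0$.

*Sharing the budget.* For a light feature, let $\tau_i(\eta)$ be the least $\tau$ with $R_i(\tau)\le\eta w_i$. For a protected feature, let $\tau_i(\eta)=0$. These functions are continuous, nonincreasing, and zero for large $\eta$. Choose the least $\eta\ge0$ with
$$\sum_iw_i\tau_i(\eta)\le W.$$
Equality holds if $\eta>0$. This choice determines all $q_{i,b}$. Since $S(s)=\sum_i\phi_i(s_i)$, and every light $\phi_i$ has range at most $\eta w_i$, property 2 follows.

*The attack.* On $s\sim P_b$, perform the moves independently for all features. The result $s'$ has law $Q_b$. The cost $X_b=\Delta(s,s')$ is a sum of independent variables in $[0,\omega]$. Its mean is at most $(r_b-\beta)_+$, with equality if $\eta>0$.

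If $r_b\le\beta$ or $\omega=0$, nothing moves. Otherwise Bernstein's inequality gives
$$\Pr[X_b\ge r_b]\le\exp\left(-\frac{\beta^2}{2\omega(r_b-\beta)+2\omega\beta/3}\right)\le e^{-\beta^2/(2\omega)}=\delta.$$
The adversary $\mathcal B$ outputs $s'$ if $X_b<r_b$, and $s$ otherwise. This proves property 1.

*The test.* If $\tau_i>0$, then $R_i(\tau_i)=\eta w_i$, and every move goes from one extreme of $\phi_i$ to the other. Consequently,
$$S(s')=S(s)+\eta X_0\quad\text{for }b=0,\qquad S(s')=S(s)-\eta X_1\quad\text{for }b=1.\tag{4}$$
We claim that $\eta X_b\ge\eta\rho_b$ except with probability $\delta$. This is clear if $\eta=0$ or $\rho_b=0$. Otherwise $\mathbb EX_b=\rho_b+\beta\le1$, and the lower-tail Chernoff bound gives $\Pr[X_b<\rho_b]\le e^{-\beta^2/(2\omega)}=\delta$. Together with (4), the claim yields
$$P_1[S>\eta\rho_1]\ge Q_1[S>0]-\delta,\qquad P_0[S\le-\eta\rho_0]\ge Q_0[S\le0]-\delta.$$
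Finally, $Q_1[S>0]+Q_0[S\le0]-1=\mathrm{TV}(Q_0,Q_1)$, which proves property 3. ∎

**Finite Precision.** We state all constants for exact arithmetic. The numbers $\eta$ and $\tau_i$ solve monotone equations in one variable, whose nonzero slopes lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Bisection therefore gives $\eta$, $S$ and the move probabilities with exponentially small error in polynomial time. The budget check in $\mathcal B$ remains exact. To keep rounding from deciding ties, draw the threshold of the test uniformly from $[0,\delta]$. This costs at most $\delta$, since $(Q_1-Q_0)[0<S\le\delta]\le\delta$. Rounding then affects the events in the proof with exponentially small probability. Finite precision thus adds $O(\delta)$ to the errors below.

## E Attack or Certify

Any adversary on cells induces an adversary on instances. On input $(x,b)$, generate $(s,Y)$ as in $\mathsf{Real}_b$, perturb $s$ to $s'$, and output $Y[s']$. Since $Y[s]=x$, we have $\Delta(x,Y[s'])\le\Delta(s,s')$, so the budget is preserved. We call this the *lifted* adversary.

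### E.1 Weighted Hamming Metrics

A *selector* is a possibly randomized procedure that maps estimates $p$ to a metric.

**Theorem 2.** *Fix a selector and a budget $r$. Given samples and oracle access to $C$ and the selector, one can compute in time $\mathrm{poly}$ a profile $(\sigma,p)$, a metric $\Delta^*$ selected on $p$, and an adversary $\mathcal A$ with budget $r$ in $\Delta^*$. The probes and $\mathcal A$ have size and running time $\mathrm{poly}$, with $C$ as an oracle. The number of queries is $\mathrm{poly}(n,\lambda,1/\delta)$. Except with probability $2^{-\lambda}$, both of the following hold.*

1. *$|\mathsf{Gap}(C,\mathcal A)|\le v(p,\Delta^*,r)+6\delta$.*
2. *For every metric $\Delta$, let $C_\Delta(x)=1[S(\sigma(x))>0]$, where $S$ is the score from Lemma 2 for $(p,\Delta,r)$. Then*
$$\mathsf{Gap}^*_{\Delta,\,r-2\beta(\Delta)}(C_\Delta)\ge v(p,\Delta,r)-4\delta.$$

*In particular, if $\Delta^*$ minimizes $v(p,\cdot,r)$ over a class $\mathcal M$ to within $\delta$, then*
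$$\mathsf{Gap}^*_{\Delta,\,r-2\beta(\Delta)}(C_\Delta)\ge|\mathsf{Gap}(C,\mathcal A)|-11\delta\qquad\text{for all }\Delta\in\mathcal M.$$

**Proof.** Apply Lemma 1 to the following rule. On input $p$, select $\Delta^*$ and construct $\mathcal B$ by Lemma 2. The test $G_b(s,Y)$ computes $s'=\mathcal B(s,b)$ and outputs $C(Y[s'])$. Let $\mathcal A$ be the lift of the final $\mathcal B$. Then $G_b(\mathsf{Real}_b)$ is distributed as $C(\mathcal A(x^b,b))$.

In $\mathsf{Ideal}_b$, the vector $s$ is $\delta$-close to $P_b$, so $s'$ is $2\delta$-close to $Q_b$. The table is independent of $s'$, and its law does not depend on $b$. By data processing, the acceptance probabilities in the two ideal experiments differ by at most $v(p,\Delta^*,r)+4\delta$. Using (1) for both classes gives the first claim.

By Lemma 2 and the accuracy of the profile, $1[S>0]$ has certified gap at least $v(p,\Delta,r)-4\delta$ on $[m]^n$, under the true laws of $\sigma(x^0)$ and $\sigma(x^1)$. Once its coins are fixed, $\sigma_i$ depends only on $x_i$. Hence $\Delta(\sigma(x),\sigma(z))\le\Delta(x,z)$, and $\sigma$ maps each ball into the ball of the same radius. The bound therefore carries over to $C_\Delta$. ∎

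**Selecting the Metric.** The value $v=\mathbb E_{Q_1}(1-e^{-S})_+$ can be estimated by sampling from $Q_1$. This gives an efficient selector for any polynomial list of metrics.

Next consider the exponentially large class $\{\Delta_T:|T|=t\}$ with $t>\sqrt{8n\ln(1/\delta)}$, and let $\max(r_0,r_1)=1$. The light weights sum to less than $1-2\beta$, so the budgets $r$ and $r-2\beta$ permit the same perturbations. Moreover $\eta=0$, so
$$v(p,\Delta_T,r)=\mathrm{TV}\Big(\prod_{i\in T}p_{i,0},\prod_{i\in T}p_{i,1}\Big).$$
Select the $t$ features with the largest Bhattacharyya coefficients $\sum_j\sqrt{p_{i,0}(j)p_{i,1}(j)}$. This coefficient $\kappa$ is multiplicative over products and satisfies $1-\kappa\le\mathrm{TV}\le\sqrt{2(1-\kappa)}$. The selected metric therefore has value at most $\sqrt{2\min_Tv(p,\Delta_T,r)}$.

**Large Weights.** Theorem 2 certifies a positive budget only if $\beta<1/2$. For an arbitrary metric, put $a=1/(32\ln(1/\delta))$ and raise all weights in $[a,1)$ to 1. The new metric has $\beta\le1/4$. Every perturbation that it permits is also permitted by the old metric, and its ball of radius $1/2$ contains the old ball of radius $a$. Resisting our attack at budget 1 thus always gives a certified classifier at budget $a$.

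**Some Loss Is Necessary.** A polynomial-time conversion that preserves the budget exactly, for all weights, would place Partition in BPP. Given positive integers $a_i$ with sum $2K$, set $w_i=a_i/(K+1)$ and $r=(1,1)$. Let every feature equal the class, and let $C$ be the weighted majority vote. If there is no equal partition, then $C$ has gap 1 against every adversary. If there is one, the balls around $0^n$ and $1^n$ intersect, so no classifier has positive certified gap. The conversion must then output an attack with small gap, which we can recognize by sampling.

### E.2 The Hamming Metric

The weights $w_i=1/(k+1)$ permit at most $k\ge1$ corruptions at budget 1. Theorem 2 then certifies $k-4\sqrt{k\ln(1/\delta)}$ corruptions. For small $k$ we can avoid this loss.

**Theorem 3.** *Let $\Delta$ have all weights equal to $1/(k+1)$, and let $r$ be a budget. In time $(nm)^k\cdot\mathrm{poly}$ one can compute an adversary $\mathcal A$ with budget $r$ and a classifier $C'$ such that, except with probability $2^{1-\lambda}$,*
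$$\mathsf{Gap}^*_{\Delta,r}(C')\ge\mathsf{Gap}(C,\mathcal A)-13\delta.$$
*Both have size $\mathrm{poly}$ and running time $(nm)^k\cdot\mathrm{poly}$, with $C$ as an oracle.*

**Proof.** Let $\bar C(x)=\Pr[C(x)=1]$. Given $(s,Y)$ and $b$, enumerate the at most $(nm)^k$ vectors $s'\in B_{r_b}(s)$. Estimate the values $\bar C(Y[s'])$, so that with probability $1-\delta$ all estimates are within $\delta$. Choose $s'$ with the smallest estimate if $b=1$, and with the largest if $b=0$. The test $G_b$ outputs a fresh evaluation of $C(Y[s'])$.

Apply Lemma 1 to these tests, and let $\mathcal A$ be the lift of this choice of $s'$. Define
$$e_1=\mathbb E_{\mathsf{Ideal}_1}\min_{s'\in B_{r_1}(s)}\bar C(Y[s']),\qquad e_0=\mathbb E_{\mathsf{Ideal}_0}\max_{s'\in B_{r_0}(s)}\bar C(Y[s']).$$
The test $G_b$ accepts $\mathsf{Ideal}_b$ with probability within $3\delta$ of $e_b$. By (1), $\mathsf{Gap}(C,\mathcal A)\le e_1-e_0+8\delta$.

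The classifier $C'$ draws a random table $Y$ and a uniform threshold in $[0,1]$. It outputs 1 if the average of $O(n\log(m/\delta)/\delta^2)$ runs of $C$ on $Y[\sigma(x)]$ exceeds the threshold. By Hoeffding's inequality and a union bound, with probability $1-\delta$ the coins of these runs make the average $\delta$-accurate on all $m^n$ inputs $Y[s]$ at once. Hence $C'\equiv1$ on $B_{r_1}(x^1)$ with probability at least $e_1-2\delta$, and $C'\equiv0$ on $B_{r_0}(x^0)$ with probability at least $1-e_0-2\delta$. Its certified gap is at least $e_1-e_0-4\delta$.

Finally, we store $O(\lambda/\delta^2)$ random tables and let $C'$ pick one of them uniformly, so that it needs no samples at test time. By Hoeffding's inequality this loses at most $\delta$, except with probability $2^{-\lambda}$. ∎

We can use Theorem 2 for $k\ge16\ln(1/\delta)/\delta^2$ and Theorem 3 otherwise. For every fixed $\delta$ this gives a polynomial-time conversion from $k$ to $(1-\delta)k$ corruptions, for all $k$.

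### E.3 From Detection to Classification

A *detector* outputs 0, 1 or $\bot$. It fails on a sample of class $b$ if it does not output $b$ on the clean sample, or if it outputs $1-b$ on the perturbed one. Failure and error probabilities refer to a uniformly random class.

**Theorem 4.** *Let $\beta(\Delta)<1/2$. Suppose a detector fails with probability at most $e$ against the efficient adversaries of Theorem 2 with budget $(1,0)$ in $\Delta$. Then in time $\mathrm{poly}$, except with probability $2^{-\lambda}$, one obtains an efficient classifier with error at most $e+5\delta$ against all adversaries with budget $(\frac12-\beta,\frac12-\beta)$.*

**Proof.** Let $C$ output 1 exactly when the detector does. Apply Theorem 2 with $r=(1,0)$ and the selector that always returns $\Delta$. Then $\mathsf{Gap}(C,\mathcal A)\ge1-2e$, so $v\ge1-2e-6\delta$.

Put $a=1-2\beta$, and output 1 if $S(\sigma(x))>-\eta a/2$. By property 2 of Lemma 2, the output is 1 on all of $B_{a/2}(x)$ if $S(\sigma(x))>0$. It is 0 on all of this ball if $S(\sigma(x))\le-\eta a$. By property 3 and the accuracy of the profile, the certified gap is at least $v-4\delta\ge1-2e-10\delta$. ∎

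### E.4 One Model for All Metrics

**Theorem 5.** *Fix a budget $r$, a class $\mathcal M$, and a classification algorithm $C$. Suppose that for every $\Delta\in\mathcal M$ there is a model $h_\Delta$ of at most $\ell$ bits such that $C_{h_\Delta}$ has gap at least $\alpha(\Delta)$ against the adversaries of Theorem 2 with budget $r$ in $\Delta$. Then there exists a single model of*
$$2n\ell/\delta^2+\mathrm{poly}$$
*bits with the following property. Given any $\Delta\in\mathcal M$, it yields in time $\mathrm{poly}$ a classifier with certified gap at least $\alpha(\Delta)-20\delta$ at budget $r-4\beta(\Delta)$. This classifier runs in time $\mathrm{poly}$, with calls to $C$ on the stored models.*

**Proof.** For each $\Delta$, apply Theorem 2 to $C_{h_\Delta}$ with the selector that always returns $\Delta$, and fix a successful run. Its proof gives probes $\sigma^\Delta$ and a classifier $F_\Delta$ on cell vectors with certified gap at least $\alpha(\Delta)-10\delta$ at budget $r'=r-2\beta(\Delta)$. The probes are described by $h_\Delta$ and $\mathrm{poly}$ further bits.

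We build probes $\psi_i$ with $m'$ cells, starting from constant ones. Choose $m'=\mathrm{poly}(n/\delta)\ge2$ with $H(1/m')\le\delta^2/(2n)$, where $H$ is the binary entropy function. Let $c$ be a uniform class and $x\sim\chi_c$. Write $u_i=\psi_i(x_i)$ and $s_i=\sigma_i^\Delta(x_i)$, with fresh coins. Suppose some $\Delta\in\mathcal M$ satisfies
$$\sum_iI(c;s_i\mid u_i)>\delta^2.\tag{5}$$
Then replace each $\psi_i$ by the probe that reports which of $m'$ equal intervals contains $\Pr[c=1\mid u_i,s_i]$.

The posterior given the new cell lies in the same interval. Since $|H(a)-H(a')|\le H(|a-a'|)$, rounding loses at most $\delta^2/(2n)$ of information per feature. Each step therefore increases $\sum_iI(c;u_i)$ by at least $\delta^2/2$. This sum is at most $n\ln2$, so after at most $2n/\delta^2$ steps no metric satisfies (5). Each step stores one model and $\mathrm{poly}$ further bits. The final model consists of $\psi$ and accurate estimates $p$ of its cell distributions.

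Now fix $\Delta\in\mathcal M$. Given $u$, draw each $\tilde s_i$ independently from the conditional law of $s_i$ given $u_i$. This does not use the class. Let $K_b$ be the Kullback–Leibler divergence of $(u,s)$ from $(u,\tilde s)$ given $c=b$. The pairs $(u_i,s_i)$ are independent given $c$, so
$$\tfrac12(K_0+K_1)=\sum_iI(c;s_i\mid u_i)\le\delta^2.$$
By Pinsker's inequality, the total variation distances between $s$ and $\tilde s$ under the two classes sum to at most $2\delta$. With its coins fixed, the map $u\mapsto\tilde s$ acts on each feature separately, so it does not increase distances. Thus $u\mapsto F_\Delta(\tilde s)$ has certified gap at least $\alpha(\Delta)-12\delta$ at budget $r'$.

Apply Lemma 2, which holds for any number of cells, to $(p,\Delta,r')$. Its adversary limits the gap of every classifier of $u$ to $v+4\delta$. Hence $v\ge\alpha(\Delta)-16\delta$. As in Theorem 2, the classifier $1[S(\psi(x))>0]$ has certified gap at least $v-4\delta$ at budget $r'-2\beta(\Delta)$. It is computed from the model and $\Delta$ alone. ∎

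**The Factor $n$ Is Necessary.** A plain version of the task in [1] shows this for $r=(1,1)$. Let $\mathsf k_1,\dots,\mathsf k_n\in\{0,1\}^\ell$ be independent uniform keys. Feature $i$ of class $b$ is $(j,\mathsf k_i[j]\oplus b)$ for a fresh uniform $j\in[\ell]$. Metric $i$ protects feature $i$, and its other weights are so small that all other features can be erased, even at budget $1-4\beta$.

The pair $(i,\mathsf k_i)$ is a model with gap 1 in metric $i$. By Pinsker's inequality, any model $Z$ has expected gap in that metric at most
$$\frac1\ell\sum_j\mathbb E\,\big|2\Pr[\mathsf k_i[j]=1\mid Z]-1\big|\le\sqrt{2I(Z;\mathsf k_i)/\ell}.$$
The keys are independent, so $\sum_iI(Z;\mathsf k_i)$ is at most the entropy of $Z$. A constant gap in all $n$ metrics therefore requires $\Omega(n\ell)$ bits.
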